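# Instability of MAP Inference in Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum a posteriori (MAP) estimation with a deep generative prior is often studied through an algorithm, such as multi-layer vector approximate message passing (ML-VAMP), whose error can be predicted exactly. This work asks at which noise levels such an algorithm returns the MAP estimate itself. For Gaussian networks of width $N$ whose last hidden layer is noisy and has a monotone, non-affine activation, there are none. At every noise level, depth and aspect ratio, a random perturbation of the observation of norm $N^\nu$, with $\nu>0$ arbitrarily small, moves the MAP estimate by order $\sqrt N$. A perturbation of norm $o(1)$ moves its fitted output by only $o(\sqrt N)$. More generally, no estimator can be both nearly optimal and stable. Every $K$-Lipschitz decoder with $K\le N^{1/2-\nu}$ misses the MAP estimate by order $\sqrt N$, and the minimum of the objective by at least order $N/K^2$. In particular, when ML-VAMP converges in the large system limit, it does not converge to a global minimum.

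## I. Introduction

Let $y$ be the output of a stochastic neural network with $L\ge1$ hidden layers,

$$z_\ell=\phi_\ell(W_\ell z_{\ell-1}+b_\ell+s_\ell\xi_\ell),\quad \ell=1,\dots,L, \tag{1a}$$

$$y=Az_L+\sigma\eta. \tag{1b}$$

The input $z_0$ and the noise vectors $\xi_\ell,\eta$ are standard Gaussian, and the activations $\phi_\ell$ act componentwise. The weights and biases are known, and the task is to recover the input and hidden units from $y$. This problem appears when (1a) is a generative prior and (1b) is a measurement process [4].

Pandit, Sahraee, Rangan and Fletcher [1], [2] approach MAP estimation in such networks through the ML-VAMP algorithm of [3]. They show that its fixed points are critical points of the MAP objective. They also show that, for Lipschitz estimation functions, its iterates follow a scalar state evolution (SE) in a large system limit (LSL). It is natural to ask when the point described by the SE is the global minimizer.

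Earlier work suggests that it should be, at least when the noise is small. Expansive random ReLU networks have a benign landscape outside small neighborhoods of two points [5]. For non-convex single-layer models, AMP attains the global minimum when the proximal maps are Lipschitz and a stability condition holds [6]. Related conditions for a trivial landscape are given in [7].

We show that there is no such regime for (1), under the assumptions of Section II. There are two main results. First, an estimator that nearly minimizes the objective at two nearby observations must, with high probability, return distant answers on them. For the MAP estimate, this identifies the critical norm of a perturbation as $N^{o(1)}$. Second, no decoder with Lipschitz constant up to $N^{1/2-\nu}$ approximates the MAP estimate, however it depends on the network. This covers learned reconstruction networks as well as message passing.

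The cause can be seen in the MAP estimation function of [1]. For a deterministic activation, that function is a nearest-point map onto the graph of $\phi_\ell$. The graph is convex only if $\phi_\ell$ is affine, so by the Bunt–Motzkin theorem the map is otherwise discontinuous. The signal reaching a hidden unit from the next layer is Gaussian, and hence unbounded. Some units therefore meet the discontinuity even when the noise is small and $\phi_\ell$ is smooth.

State evolution has recently been extended to discontinuous denoisers [8], [9], but those results concern the iterates and not the global minimizer. That a discontinuous denoiser violates the de Almeida–Thouless stability condition [10] is a familiar heuristic, for example in $\ell_0$ reconstruction [11]. Rigorous results on chaos and multiple valleys are known for spin glasses [12], [13]. The ground state results of [13] use the Parisi formula and perturbations of fixed relative size.

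Our proof needs no formula for the minimum. It uses the cavity method [15], together with a reversible chain of instances on which an algorithm is both successful and stable, an idea due to Huang and Sellke [14]. The main new step converts such a chain into a weak tilt of the Gaussian law under which the cavity equations hold exactly.

## II. MAP Estimation with Perturbed Observations

Collect the latent variables in $x=(z_0,\xi_1,\dots,\xi_L)$. Write $z_L=G(x)$, and let $x^0$ be the true value of $x$. For a fixed $\lambda>0$, let

$$\hat x(y)\in\arg\min_x J(x,y),\qquad J(x,y):=\frac\lambda2\|x\|^2+\frac1{2\sigma^2}\|y-AG(x)\|^2. \tag{2}$$

For $\lambda=1$, this is joint MAP estimation of the input and hidden units, as in [1]. The fitted output $AG(\hat x)$ is almost surely unique (Appendix A).

We consider a sequence of problems indexed by the width $N=N_L$, with $z_\ell\in\mathbb R^{N_\ell}$ and $y\in\mathbb R^M$. The depth, activations, bias laws and noise levels do not depend on $N$. The following assumption is in force throughout.

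**Assumption 1.**

- (a) The ratios $N_\ell/N$ have positive finite limits, and $M/N\to\delta\in(0,\infty)$.
- (b) The entries of $W_\ell$ are $\mathcal N(0,1/N_{\ell-1})$, and those of $A$ are $\mathcal N(0,1/N)$. The entries of $b_\ell$ have a common Gaussian law with positive variance. All of these are independent.
- (c) Every $\phi_\ell$ is Lipschitz, and $\phi_L$ is nondecreasing and not affine.
- (d) We have $\sigma>0$ and $s_L>0$. The other $s_\ell$ may vanish.

Part (c) allows ReLU, leaky ReLU, sigmoid, tanh and softplus activations. Some nonlinearity is necessary, since for an affine network $\hat x$ is an affine function of $y$ with bounded Lipschitz constant.

We perturb only the measurement noise. With $\eta'$ an independent copy of $\eta$, define

$$\eta_\alpha:=\eta\cos\alpha+\eta'\sin\alpha,\qquad y_\alpha:=AG(x^0)+\sigma\eta_\alpha .$$

Then $y_\alpha$ has the same law as $y$, and $\|y-y_\alpha\|$ is of order $\alpha\sqrt N$.

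An *estimator* $\tilde x(y)$ is any measurable function of $y$ and the network. Our bounds are uniform over estimators, so they also cover randomized estimators run with a common seed. The optimality gap of $\tilde x$ is

$$\operatorname{gap}(\tilde x,y):=J(\tilde x(y),y)-\min_xJ(x,y).$$

## III. Instability in the Large System Limit

Our first result states that accuracy and stability are incompatible.

**Theorem 1.** *For every $\nu\in(0,1/2)$ there is $c>0$ such that, for all large $N$, all $\alpha\in[N^{-1/2+\nu},c]$ and every estimator $\tilde x$, the event*

$$\operatorname{gap}(\tilde x,y)\le c\alpha^2N,\quad \operatorname{gap}(\tilde x,y_\alpha)\le c\alpha^2N,\quad \|AG(\tilde x(y))-AG(\tilde x(y_\alpha))\|\le c\sqrt N \tag{3}$$

*has probability at most $\exp(-c\,\alpha^{2+\nu}N)$.*

*Proof.* See Appendices B and C. ∎

In this range $\alpha^{2+\nu}N\ge N^{3\nu/2}$, so the probability always tends to zero. The constant $c$ does not depend on $\alpha$. For the MAP estimate itself, the exponent $-1/2$ cannot be improved.

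**Theorem 2.** *Fix $\nu\in(0,1/2)$ and let $D_\alpha:=\|AG(\hat x(y))-AG(\hat x(y_\alpha))\|/\sqrt N$. There are $c,C>0$ such that the following hold for large $N$.*

- *(a) If $N^{-1/2+\nu}\le\alpha\le c$, then $\mathbb P(D_\alpha\le c)\le\exp(-c\alpha^{2+\nu}N)$.*
- *(b) For all $\alpha\in(0,1]$, we have $\mathbb E D_\alpha^2\le C(\alpha\sqrt N)^{1/3}$.*
- *(c) With probability tending to one, there are at least $\exp(N^\nu)$ points $x$ with $J(x,y)\le\min J(\cdot,y)+N^{3\nu}$ whose outputs $AG(x)$ are pairwise at least $c\sqrt N$ apart.*

*Proof.* See Appendix D. ∎

Minimum mean squared error (MMSE) inference behaves quite differently. Let $m(y)$ be the posterior mean of $x$, and let $\operatorname{mmse}(\sigma^2)\le\dim x$ be its mean squared error. Both $y$ and $y_\alpha$ are degraded versions of one observation with noise variance $\sigma^2\cos\alpha$. The orthogonality principle therefore gives

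$$\mathbb E\|m(y)-m(y_\alpha)\|^2\le4\left[\operatorname{mmse}(\sigma^2)-\operatorname{mmse}(\sigma^2\cos\alpha)\right].$$

The integral of the right side against $d\sigma/\sigma$ is $O(\alpha^2N)$. On average over the noise level, the posterior mean thus moves in proportion to the perturbation, whereas the posterior mode is unstable at every noise level.

## IV. Lipschitz Decoders and Connections to ML-VAMP

A *$K$-Lipschitz decoder* is a function of $y$ and the network that is $K$-Lipschitz in $y$ for each network. It may depend on the network in any measurable way, for instance through training.

**Theorem 3.** *For every $\nu\in(0,1/2)$ there is $c>0$ with the following property. Let $N$ be large and $1\le K\le N^{1/2-\nu}$. Let $\tilde z$ and $\tilde x$ be $K$-Lipschitz decoders for $z_L$ and $x$. Then each of the events*

$$\|\tilde z(y)-G(\hat x(y))\|\le c\sqrt N\qquad\text{and}\qquad\operatorname{gap}(\tilde x,y)\le cN/K^2$$

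*has probability at most $\exp(-cN/K^{2+\nu})$.*

*Proof.* See Appendix D. ∎

To apply this to ML-VAMP, call a sequence of random vectors of norm $O_P(\sqrt N)$ *asymptotically Lipschitz* if, for every $\epsilon>0$, there is a fixed $K$ such that it is within $\epsilon\sqrt N$ of a $K$-Lipschitz decoder with probability tending to one. The property is preserved by three operations:

- multiplication by matrices of bounded norm that depend only on the network;
- linear combinations whose coefficients converge in probability to constants;
- componentwise maps $g$ of at most linear growth, when the inputs converge empirically, with second moments, to a law under which $g$ is almost surely continuous.

For the last operation, approximate $g$ by a Lipschitz function in $L^2$ of the limit law, and then approximate its input.

Each ML-VAMP iteration is a finite composition of these operations, provided that its Onsager coefficients converge to limits in $(0,1)$, as they do in the SE of [1]. Its iterates are therefore asymptotically Lipschitz. This remains true with discontinuous estimation functions whenever such an SE holds and its limit laws give no mass to the discontinuities. A latent vector $\tilde x_k$ is read off from iteration $k$ by solving for the $\xi_\ell$ in the estimated pre-activations, which is again a Lipschitz operation.

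**Corollary 1.** *Suppose that $\tilde x_k$ is asymptotically Lipschitz for each $k$.*

- *(a) There is $c>0$, independent of $k$ and of the algorithm, such that $\mathbb P(\|G(\tilde x_k)-G(\hat x)\|\ge c\sqrt N)\to1$ for every $k$.*
- *(b) Suppose that the iterates converge in the LSL: for each $\epsilon>0$ there is $k_0$ such that $\mathbb P(\|\tilde x_k-\tilde x_{k_0}\|>\epsilon\sqrt N)\to0$ for every $k\ge k_0$. Then there is $c'>0$ such that $\mathbb P(\operatorname{gap}(\tilde x_k,y)\ge c'N)\to1$ for every $k$.*

*Proof.* See Appendix D. ∎

This does not conflict with the theorems of [1], which concern iterates and critical points. It is also consistent with the close agreement between solvers reported there, since our constants are not explicit and may be very small.

## Conclusions

Under Assumption 1, a single nonlinear hidden layer makes the MAP estimate unstable at every noise level. The SE of a convergent algorithm then describes a point that is separated from the MAP estimate in both position and objective value. We have not shown that the two points have different mean squared errors. The proof also leaves open noiseless last hidden layers ($s_L=0$) and the general rotationally invariant weights of [1].

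## Appendix A: Notation and Basic Estimates

After dividing $\phi_L$ and $y$ by $\sigma$, we may take $\sigma=1$. Write $\phi=\phi_L$. Let $\omega$ collect the standardized entries of the weights, the biases and $x^0$. The symbol $\gamma$ denotes the underlying Gaussian law. Constants $C$ depend only on the model and $\lambda$. An event is *rare* if its probability is at most $e^{-c'N}$ for some fixed $c'>0$. We write $\bar v=v/\|v\|$, with $\bar 0=0$. Define

$$r(x;\eta):=\eta-A(G(x)-G(x^0)),\qquad J_\lambda(x;\eta):=\tfrac\lambda2\|x\|^2+\tfrac12\|r(x;\eta)\|^2,$$

and let $V_\lambda(\eta):=\min_xJ_\lambda(x;\eta)$. We call $r$ the residual. We have

$$J_\lambda(x;\eta+k)=J_\lambda(x;\eta)+k\cdot r(x;\eta)+\tfrac12\|k\|^2,\qquad 2V_\lambda(\eta)\le\lambda\|x^0\|^2+\|\eta\|^2. \tag{4}$$

Thus $V_\lambda-\|\eta\|^2/2$ is concave. Wherever $V_\lambda$ is differentiable, its gradient is the residual of every minimizer.

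Let

$$S:=1+\|A\|+\sum_\ell\|W_\ell\|+N^{-1/2}\Big(\|x^0\|+\|\eta\|+\sum_\ell\|b_\ell\|\Big).$$

Gaussian concentration gives $\gamma(S>C+t)\le e^{-N(1+t)^2/C}$ for $t\ge0$. Call $(\omega,\eta)$ *regular* if $S\le C_0$ and $\|r(0;\eta)\|\ge\sqrt N/C_0$. Given $\omega$, the vector $r(0;\eta)$ is a shifted standard Gaussian. Irregularity is therefore rare when $C_0$ is large.

**Lemma 1.** *There is $C_1$ such that, at a regular instance, every $x$ with $J_\lambda(x;\eta)\le V_\lambda(\eta)+N/C_1$ satisfies $2\sqrt N/C_1\le\|r(x;\eta)\|\le C_1\sqrt N/2$.*

*Proof.* The upper bound follows from (4). For the lower bound, let $\Gamma=J_\lambda(x)-V_\lambda$. Since $AG$ is $C$-Lipschitz, for $t\in(0,1)$,

$$-\Gamma\le J_\lambda((1-t)x)-J_\lambda(x)\le-\tfrac{\lambda t}2\|x\|^2+Ct\|r(x)\|\|x\|+C^2t^2\|x\|^2.$$

A small fixed $t$ gives $\|x\|\le C(\|r(x)\|+\sqrt\Gamma)$. Hence $\sqrt N/C_0\le\|r(0)\|\le C(\|r(x)\|+\sqrt\Gamma)$. ∎

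We use the Gaussian Poincaré and logarithmic Sobolev inequalities [17]. The Hermite expansion also gives, for $\cos\alpha\ge0$,

$$\mathbb E[f(\eta)f(\eta_\alpha)]\ge(\mathbb Ef)^2,\qquad \mathbb E(f(\eta)-f(\eta_\alpha))^2\le2(1-\cos\alpha)\,\mathbb E\|\nabla f\|^2. \tag{5}$$

Finally, let $U$ have a bounded density $p$ with respect to a standard Gaussian law, with $\log p$ Lipschitz. Let $f$ and $\varphi$ be locally Lipschitz with polynomially bounded gradients. Put $f_s:=\mathbb E_kf(\cdot+\sqrt s\,k)$, where $k\sim\mathcal N(0,\Sigma)$. The heat equation and one integration by parts give

$$\mathbb E[\varphi\,(f_1-f)]=\frac12\int_0^1\mathbb E\big[(\varphi U-\varphi\nabla\log p-\nabla\varphi)^{\mathsf T}\Sigma\,\nabla f_s\big]\,ds, \tag{6}$$

where all functions are evaluated at $U$.

## Appendix B: Proof of Theorem 1

### A. A Large Deviation Bound

Let $X=(\omega,\eta,\eta')$. For $\theta\in[0,\pi/2]$, put $\eta^1=\eta$ and $\eta^2=\eta_\theta$. Given $\lambda'\in[\lambda/2,\lambda]$ and $\mu,\epsilon,\kappa\in(0,1]$, let $\mathcal A$ be the set of $X$ for which there are $R^1,R^2\in\mathbb R^M$ with

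$$\sqrt N/C_1\le\|R^j\|\le C_1\sqrt N,\qquad \epsilon/5\le\|\bar R^1-\bar R^2\|+\theta\le5\epsilon, \tag{7}$$

and such that, for all $x$ and $j=1,2$,

$$J_{\lambda'}(x;\eta^j)-V_{\lambda'}(\eta^j)\ge\tfrac\mu2\|r(x;\eta^j)-R^j\|^2-\kappa\mu N. \tag{8}$$

On $\mathcal A$, each of two instances has a single valley, and the two valleys are close.

**Proposition 1.** *There is $\bar\epsilon\in(0,1/10]$ such that, for each $\epsilon\le\bar\epsilon$, some $\kappa=\kappa(\epsilon)\in(0,1]$ satisfies $\gamma(\mathcal A)\le e^{-\kappa\mu N}$ for all $N,\theta,\lambda',\mu$ with $\mu N\ge1/\kappa$.*

The proposition is proved in Appendix C. Here we show that an estimator violating Theorem 1 would contradict it.

Put $n=\lceil2/\nu\rceil$, and let $c_1$ be a small constant depending only on the model. Define

$$\epsilon_n=\bar\epsilon,\qquad\epsilon_{i-1}=c_1\min\{\epsilon_i,\kappa(\epsilon_i)\}\quad(i=n,\dots,1),\qquad c_2=c_1\min_i\kappa(\epsilon_i).$$

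The constant $c$ of Theorem 1 is chosen last, small relative to all of these.

### B. A Chain of Good Instances

Suppose that (3) has probability greater than $\exp(-c\alpha^{2+\nu}N)$. Let $\mathcal E$ be the event that (3) holds, both instances are regular, and $\|\eta-\eta_\alpha\|\le C\alpha\sqrt N$. This event is symmetric in the two instances. For small $c$ and large $N$, its probability $p_0$ is at least $\frac12\exp(-c\alpha^{2+\nu}N)$.

Let $T=\lceil\alpha^{-2}\rceil$. Under $\gamma$, let $\eta(0),\dots,\eta(T)$ be the stationary Gaussian Markov chain with one-step correlation $\cos\alpha$, independent of $\omega$. Let $\mathbb Q$ be the law of the stationary Markov chain $(\omega,\eta(t))$ whose consecutive pairs have law $\gamma(\cdot\mid\mathcal E)$. This is the chain used in the entropy proof of the Blakley–Roy inequality [16].

Let $\pi_t$ be the density of its one-time marginal with respect to $\gamma$, evaluated at time $t$. On a time window $[t',t'']$, the density of $\mathbb Q$ with respect to $\gamma$ is at most

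$$p_0^{-(t''-t')}\prod_{t'<t<t''}\pi_t^{-1}. \tag{9}$$

Since $\mathbb Q(\pi_t<1/(4T))\le1/(4T)$, with $\mathbb Q$-probability at least $3/4$ we have $\pi_t\ge1/(4T)$ for all $0<t<T$.

### C. Choice of a Scale

Let $r_t$ be the residual of $\tilde x$ at time $t$, and define the metric

$$\Delta(t,t'):=\|\bar r_t-\bar r_{t'}\|+\alpha\sqrt{|t-t'|}.$$

Under $\mathbb Q$, Lemma 1 and the definition of $\mathcal E$ give $\Delta(t-1,t)\le Cc\le\epsilon_0$. Also $\Delta(0,T)\ge1$.

For a given path, let $k_i$ be the largest $k$ such that $\Delta(t,t')\le\epsilon_i$ whenever $|t-t'|\le k$. Then $1\le k_0\le\dots\le k_n<T$. Hence some $i\ge1$ has

$$k_i\le T^{1/n}k_{i-1}\le2\alpha^{-\nu}k_{i-1}.$$

Write $k=k_{i-1}$, $\epsilon=\epsilon_i$, $\epsilon'=\epsilon_{i-1}$ and $\kappa=\kappa(\epsilon)$. By the maximality of $k_i$, there are times $t_1<t_4$ with

$$t_4-t_1=k_i+1\le3\alpha^{-\nu}k,\qquad\epsilon<\Delta(t_1,t_4)\le\epsilon+\epsilon'.$$

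Since $2\epsilon'<\epsilon$, we have $t_4-t_1>2k$. Put $t_2=t_1+k$ and $t_3=t_4-k$. Then $\Delta(t_1,t_2)\le\epsilon'$ and $\Delta(t_3,t_4)\le\epsilon'$.

Round $\|r_{t_2}\|/\sqrt N$ and $\|r_{t_4}\|/\sqrt N$ to multiples $m_1,m_2$ of $\epsilon'$, and set

$$U^1:=m_1\sqrt N\,\bar r_{t_1},\qquad U^2:=m_2\sqrt N\,\bar r_{t_3}.$$

These vectors predict the residuals $k$ steps ahead:

$$\|U^1-r_{t_2}\|\le C\epsilon'\sqrt N,\qquad \|U^2-r_{t_4}\|\le C\epsilon'\sqrt N,\qquad\epsilon/2\le\Delta(t_2,t_4)\le2\epsilon. \tag{10}$$

For large $N$, the tuple $(i,k,t_1,t_4,m_1,m_2)$ takes at most $N^4$ values. Fix a value that occurs, together with the lower bounds on the $\pi_t$, with $\mathbb Q$-probability at least $1/(2N^4)$. For this deterministic value, let $\mathcal B$ be the event that (10) holds and that the instances at $t_2$ and $t_4$ are regular with gaps at most $c\alpha^2N$. Applying (9) on $[t_1,t_4]$ and using $\alpha^{2+\nu}N\ge N^{3\nu/2}$, we obtain, for large $N$,

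$$\gamma(\mathcal B)\ge\frac1{2N^4}\Big(\frac{p_0}{4T}\Big)^{3\alpha^{-\nu}k}\ge\exp(-4c\,k\alpha^2N). \tag{11}$$

### D. Planting Two Valleys

Set $\mu=c_2k\alpha^2$, $\lambda'=(1-\mu)\lambda$ and $\cos\theta=(\cos\alpha)^{t_4-t_2}$. Note that $\mu\le k\alpha^2\le\epsilon'^2$. For every positive integer $t$ with $t\alpha^2\le1$,

$$t\alpha^2/2\le1-(\cos\alpha)^{2t}\le t\alpha^2.$$

Hence $\theta$ is within a factor of two of $\alpha\sqrt{t_4-t_2}$.

Consider the shifted noise vectors $\eta^1=\eta(t_2)-\mu U^1$ and $\eta^2=\eta(t_4)-\mu U^2$. Expanding the square gives

$$J_{\lambda'}(x;\eta-\mu U)=(1-\mu)J_\lambda(x;\eta)+\tfrac\mu2\|r(x;\eta)-U\|^2+\text{const},$$

where the constant does not depend on $x$. Put $R^j=(1-\mu)U^j$, and compare $x$ with the output of $\tilde x$ on the unshifted instance. On $\mathcal B$, this gives

$$J_{\lambda'}(x;\eta^j)-V_{\lambda'}(\eta^j)\ge\tfrac\mu2\|r(x;\eta^j)-R^j\|^2-(c/c_2+C\epsilon'^2)\mu N.$$

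For small $c_1$ and $c$, this implies (8). Lemma 1 and (10) give (7). Thus the shifted pair satisfies the conditions defining $\mathcal A$ whenever $\mathcal B$ occurs.

It remains to bound the cost of the shift. Let $s^2=1-(\cos\alpha)^{2k}\ge k\alpha^2/2$. Let $g_1,g_2,g_3$ be the standard Gaussian innovations over the three intervals between $t_1,t_2,t_3,t_4$. The shift replaces $g_1$ by $g_1-d_1$ and $g_3$ by $g_3-d_3$, where

$$d_1=\mu U^1/s,\qquad d_3=\mu(U^2-U^1\cos\theta)/s.$$

Each $d_j$ is determined before $g_j$ is drawn, and $\|d_1\|^2+\|d_3\|^2\le Cc_2\mu N$ everywhere. Define

$$\mathcal L:=\exp\big(d_1\cdot g_1+d_3\cdot g_3-\tfrac12\|d_1\|^2-\tfrac12\|d_3\|^2\big).$$

Under $\mathcal L\,d\gamma$, the shifted innovations are again independent standard Gaussians, independent of $(\omega,\eta(t_1))$. Also $\mathbb E_\gamma\mathcal L^{-1}\le e^{Cc_2\mu N}$. By Cauchy–Schwarz and (11),

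$$\gamma(\mathcal A)\ge\mathbb E_\gamma[\mathcal L1_{\mathcal B}]\ge\frac{\gamma(\mathcal B)^2}{\mathbb E_\gamma\mathcal L^{-1}}\ge\exp\big(-(8c/c_2+Cc_2)\mu N\big)>e^{-\kappa\mu N}.$$

Since $\mu N\ge c_2N^{2\nu}\ge1/\kappa$ for large $N$, this contradicts Proposition 1. ∎

## Appendix C: Proof of Proposition 1

Fix $\epsilon\le1/10$, and suppose that no $\kappa$ works. Then there is a sequence of parameters with

$$\kappa\to0,\qquad\mu N\ge1/\kappa,\qquad\gamma(\mathcal A)>e^{-\kappa\mu N}.$$

We show that this forces $\epsilon$ to exceed a positive constant. All limits are taken along this sequence, and bounds are asserted for its sufficiently late terms. In this appendix, constants $c,C>0$ depend neither on the sequence nor on $\epsilon$. We drop the subscript $\lambda'$. A *near-minimizer* is a random point whose objective value is within $O_P(1)$ of the minimum.

### A. A Tilted Law

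The set $\mathcal A$ is closed, and it is invariant under permutations of the $N$ units in layer $L$. Let $P$ have density $p\propto\exp(-\sqrt{\kappa N}\operatorname{dist}(X,\mathcal A))$ with respect to $\gamma$. The normalizing constant is at least $\gamma(\mathcal A)$, so

$$p\le e^{\kappa\mu N}=e^{o(N)},\qquad\|\nabla\log p\|\le\sqrt{\kappa N}. \tag{12}$$

Both bounds pass to marginals, including that of $(\omega,\eta^2)$. By the first bound, events that are rare under $\gamma$ remain rare under $P$. In particular, for each instance, $S\le C$ with probability tending to one, every moment of $S$ is bounded by a constant, and $\|\eta^j\|^2/N\to\delta$ in probability.

Choose minimizers $\hat x^1,\hat x^2$ for the two instances, with residuals $\hat r^1,\hat r^2$. We make the choice after an independent uniform relabeling of the units, so that the joint law remains permutation invariant.

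We have

$$P\big(\operatorname{dist}(X,\mathcal A)>\kappa^{1/4}\mu\sqrt N\big)\le\exp\big(\mu N(\kappa-\kappa^{3/4})\big)\to0.$$

When $S\le C$, a change of $o(\mu\sqrt N)$ in $X$ changes $r$ by $o(\mu\sqrt N)$ and $J$ by $o(\mu N)$, uniformly over $\|x\|\le C\sqrt N$. Apply (8) at the nearest point of $\mathcal A$, and use $\mu N\to\infty$. This gives the following property.

**(U)** *Every near-minimizer of $J(\cdot;\eta^j)$ has residual $\hat r^j+o_P(\sqrt N)$. Moreover, $\hat r^j=R^j+o_P(\sqrt N)$ for vectors satisfying (7).*

Next, single out unit $N$ of layer $L$. Its variables are the column $a$ of $A$, the row $w$ of $W_L$, the bias $b$ and the true noise value $\xi^0$. Let $Y$ be their standardization. Define $P'$ from $P$ by replacing $Y$ with an independent standard Gaussian vector. The logarithmic Sobolev inequality, permutation invariance and (12) give

$$\mathrm{KL}(P\|P')\le\tfrac12\mathbb E_P\|\nabla_Y\log p\|^2\le\kappa/2.$$

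By Pinsker's inequality, limits in probability and in law are the same under $P$ and $P'$. The density of $P'$ also satisfies (12). We use $P$ for symmetry and $P'$ for independence.

### B. Removing One Unit

In Subsections B–D we treat either instance and omit $j$. Let $\omega^-$ and $x^-$ denote $\omega$ and $x$ without the chosen unit. Let $r^-,J^-,V^-$ be the corresponding quantities for the smaller network, and write $h(x^-)=z_{L-1}$. Define

$$u=w\cdot h(x^-)+s_L\xi_{L,N},\qquad e(u)=\phi(u+b)-\phi(u^0+b),$$

where $u^0$ is the value of $u$ at $x^0$. Then $r(x;\eta)=r^-(x^-;\eta-e(u)a)$.

Let $\hat u$ and $\hat e$ be the values at $\hat x$, and put $Z=a\cdot\hat r$. By symmetry and (4),

$$\mathbb E_P[\hat u^2+(u^0)^2+\hat e^2+Z^2]\le C. \tag{13}$$

Let $\check x$ be a minimizer of $J^-(\cdot;\eta)$, chosen as a function of $(\omega^-,\eta)$, and let $\check r$ be its residual.

**Lemma 2.** *We have $\check r=\hat r+o_P(\sqrt N)$. Further, let $\eta^\circ=\eta+\tau a+k$, where $\tau\in\mathbb R$ is fixed and $\|k\|=O_P(N^{-1/2})$. Then $\check x$ is a near-minimizer of $J^-(\cdot;\eta^\circ)$, and every near-minimizer of that function has residual $\check r+o_P(\sqrt N)$.*

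*Proof.* Fix $E>0$. Let $x'$ be any point of the compact set $\{J^-\le V^-+E\}$, chosen as a function of $(\omega^-,\eta)$. Under $P'$, independence shows that $w\cdot h(x')$ and $a\cdot r^-(x')$ are $O_P(1)$. Hence $J((x',0);\eta)\le V^-+O_P(1)$. In the other direction, (4) and (13) give

$$V^-\le V+\hat eZ+\tfrac12\hat e^2\|a\|^2=V+O_P(1).$$

So $(x',0)$ is a near-minimizer of $J$, and (U) gives $r^-(x')=\hat r+o_P(\sqrt N)$. Apply this to $\check x$, and to a point of the sublevel set whose residual is farthest from $\check r$. We obtain the first claim, and also

$$\operatorname{diam}\{r^-(x^-;\eta):J^-(x^-;\eta)\le V^-(\eta)+E\}=o_P(\sqrt N). \tag{14}$$

Now let $\sin\vartheta=\tau/\sqrt N$, with $\cos\vartheta>0$, and $\eta_*=\eta\cos\vartheta+\tau a$. Under $\gamma$, the pair $(\eta,\eta_*)$ is exchangeable given $\omega^-$. Let $p^-$ be the marginal density of $(\omega^-,\eta)$. By (5) and (12),

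$$\mathbb E_\gamma\Big(\sqrt{p^-(\omega^-,\eta)}-\sqrt{p^-(\omega^-,\eta_*)}\Big)^2\le\tfrac12(1-\cos\vartheta)\kappa N\to0.$$

Thus, under $P'$, swapping $\eta$ and $\eta_*$ changes the law of $(\omega^-,\eta,\eta_*)$ by $o(1)$ in total variation.

Since $a\cdot\check r=O_P(1)$, equation (4) gives

$$V^-(\eta_*)\le J^-(\check x;\eta_*)=V^-(\eta)+O_P(1).$$

By the swap, $V^-(\eta)\le V^-(\eta_*)+O_P(1)$ as well, and (14) also holds at $\eta_*$. This proves the remaining claims at $\eta_*$. Finally, $\|\eta^\circ-\eta_*\|=O_P(N^{-1/2})$, so by (4) the two points have the same near-minimizers. ∎

### C. Linear Response

Put $\Lambda=\lambda'/s_L^2$ and define

$$F(u,\eta):=\min_{x^-}\Big\{J^-(x^-;\eta)+\tfrac\Lambda2(u-w\cdot h(x^-))^2\Big\}.$$

Then

$$V(\eta)=\min_uF(u,\eta-e(u)a), \tag{15}$$

and the minimum is attained at $\hat u$. Let

$$\beta:=a\cdot\check r,\qquad\chi:=\eta\cdot\check r/N,\qquad\Theta(u):=F(u,\eta)-V^-(\eta).$$

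**Lemma 3.** *For fixed $u$ and $\tau$,*

$$F(u,\eta+\tau a)-V^-(\eta)=\Theta(u)+\tau\beta+\tfrac12\chi\tau^2+o_P(1).$$

*Proof.* Work under $P'$, and write $f=F(u,\cdot)$. Let $\eta^\circ$ be either $\eta+\tau'a$ or $(1+\tau'/N)\eta$, with $\tau'$ fixed. Testing with $\check x$ and using Lemma 2 gives $f(\eta^\circ)\le V^-(\eta^\circ)+O_P(1)$. The point attaining $f(\eta^\circ)$ is therefore a near-minimizer of $J^-(\cdot;\eta^\circ)$. Its residual is almost surely $\nabla f(\eta^\circ)$, so

$$\|\nabla f(\eta^\circ)-\check r\|/\sqrt N\to0 \tag{16}$$

in probability. The convergence also holds in $L^2$, because $\|\nabla f\|^2/N\le2f/N$ is bounded by a polynomial in $S$.

Let $f_s(\eta)=\mathbb E_af(\eta+\sqrt s\,\tau a)$. Apply the Poincaré inequality in $a$ to $f(\eta+\tau a)-\tau a\cdot\check r$. By (16),

$$f(\eta+\tau a)=f_1(\eta)+\tau\beta+o_P(1).$$

Integrating (16) along a ray gives

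$$f\big((1+\tfrac{\tau^2}{2N})\eta\big)-f(\eta)-\tfrac12\chi\tau^2\to0\quad\text{in }L^1. \tag{17}$$

It remains to show that $m(\eta):=f_1(\eta)-f((1+\tau^2/2N)\eta)$ tends to zero in probability. By (16), $\|\nabla m\|=o(\sqrt N)$ in $L^2$. Apply (6) in the variable $\eta$, with $\varphi=\tanh m$ and $\Sigma=\tau^2I/N$. The terms containing $\nabla\log p$ and $\nabla\varphi$ vanish in the limit, so

$$\mathbb E[\varphi\,(f_1-f)]=\tfrac12\tau^2\,\mathbb E[\varphi\chi]+o(1).$$

Together with (17), this gives $\mathbb E[m\tanh m]\to0$. ∎

### D. Growth of the Cavity Function

Put $\check u=w\cdot h(\check x)$. Then $\mathbb E_{P'}\check u^2\le C$, and

$$0\le\Theta(u)\le\tfrac\Lambda2(u-\check u)^2,\qquad\Theta(u)-\tfrac\Lambda2u^2\ \text{is concave}. \tag{18}$$

We also need a lower bound on $\Theta$. Let $\Theta^*(v)=\sup_u\{vu-\Theta(u)\}$. Let $\mathcal W$ be the event that all matrices of the smaller network have norm at most $C_0$. Its probability tends to one.

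**Lemma 4.** *For each fixed $v$, we have $\limsup\mathbb E_{P'}[\Theta^*(v)_+1_{\mathcal W}]\le C(1+v^2)$.*

*Proof.* Let $D=V^-+\max_{x^-}\{v\,w\cdot h(x^-)-J^-(x^-)\}$. Then $\Theta^*(v)=D+v^2/(2\Lambda)$ and $D\ge v\check u$. It therefore suffices to show that $\mathbb E[D1_{\mathcal W}]\le Cv^2$.

The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum [18, Thm. 2.2.3]. On $\mathcal W$, the map $h$ is $C$-Lipschitz. So, for $k\sim\mathcal N(0,Cv^2I/N)$,

$$\mathbb E_wD\le V^--\mathbb E_k\min_{x^-}\{J^-(x^-)-\lambda'k\cdot x^-\}.$$

Shifting the latent vector by $k=(k_0,\dots,k_L)$ has the same effect as adding $s_\ell k_\ell$ to each $b_\ell$, and a further $W_1k_0$ to $b_1$. Denote this change of the bias vector $\mathbf b$ of the smaller network by $Bk$. Regard $V^-$ as a function of $(\mathbf b,x^0)$. Completing the square shows that the last minimum equals

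$$V^-(\mathbf b+Bk,\;x^0-k)-\tfrac{\lambda'}2\|k\|^2.$$

On $\mathcal W$, we have $\|B\|\le C$, and $\sqrt{V^-}$ is $C$-Lipschitz in $(\mathbf b,x^0)$. Apply (6) in the standardized variables $(\mathbf b,x^0)$, conditionally on the others, with $f=V^-$ and $\varphi=1$. Here $\|\Sigma\|\le Cv^2/N$, while $U$, $\nabla\log p$ and $\nabla f_s$ have $L^2$ norms at most $C\sqrt N$. The shift therefore changes $\mathbb E[V^-1_{\mathcal W}]$ by at most $Cv^2$. Since $\mathbb E\|k\|^2\le Cv^2$, the claim follows. ∎

### E. The Limiting Scalar Problem

We now use both instances. Let $q_{ij}=\check r^i\cdot\check r^j/N$, $Q=(q_{ij})$ and $g=a\cdot\eta^1$. By (13) and (18), the collection

$$\big((\Theta^j,\chi^j,\beta^j,\hat u^j,Z^j)_{j=1,2},\,Q,\,b,\,u^0,\,g\big)$$

is tight, where functions carry the topology of locally uniform convergence. Pass to a subsequence along which it converges in law and $\theta$ and $\lambda'$ converge. We use the same symbols for the limits, and let $\mathcal G$ be the $\sigma$-field generated by $(\Theta^j,\chi^j)_{j=1,2}$, $Q$, $b$ and $u^0$. Independence under $P'$ and property (U) give the following facts.

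- Given $\mathcal G$, we have $(\beta^1,\beta^2)\sim\mathcal N(0,Q)$, with $C_1^{-2}\le q_{jj}\le C_1^2$.
- Given $\mathcal G$, the pair $(\beta^1,g)$ is centered Gaussian with $\operatorname{Cov}(\beta^1,g)=\chi^1$.
- The bias $b$ is Gaussian and independent of $(\Theta^1,\chi^1,u^0)$.

For either instance, the function $F(u,\eta+\tau a)-\Lambda u^2/2-\|a\|^2\tau^2/2$ is concave in $(u,\tau)$. The convergence in Lemma 3 is therefore locally uniform. Passing to the limit in (15), we find that

$$\hat u\ \text{ minimizes }\ \Theta(u)-\beta e(u)+\tfrac12\chi e(u)^2. \tag{19}$$

At finite $N$, equation (4) gives

$$F(\hat u,\eta+(\tau-\hat e)a)\le F(\hat u,\eta-\hat ea)+\tau Z+\tfrac12\tau^2\|a\|^2\quad\text{for all }\tau.$$

Taking the limit and comparing the terms linear in $\tau$ yields $Z=\beta-\chi\hat e$.

If $e$ and $e'$ are the values at minimizers of (19) for two fields $\beta$ and $\beta'$, then $(\beta-\beta')(e-e')\ge0$. The value is thus unique for all but countably many $\beta$. Since $\beta^j$ has a conditional density, there are $\mathcal G$-measurable nondecreasing functions $\psi^j$ such that, almost surely,

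$$\hat e^j=\psi^j(\beta^j),\qquad Z^j=\beta^j-\chi^j\psi^j(\beta^j). \tag{20}$$

**Lemma 5.** *Almost surely $0<\chi^1\le\delta$. Moreover, $\mathbb E[1/\chi^1]\le C$.*

*Proof.* Omit the index $1$. At finite $N$, let $\hat e_i$ and $g_i=a_i\cdot\eta$ be the variables of unit $i$, and put $\hat\chi=\eta\cdot\hat r/N=\chi+o_P(1)$. By the definition of the residual,

$$N^{-1}\sum_i\hat e_ig_i=\|\eta\|^2/N-\hat\chi. \tag{21}$$

Under $\gamma$ and given $\eta$, the $g_i$ are i.i.d. Gaussian. By Cramér's bound, for each $t>0$ there is $K$ such that the event $N^{-1}\sum_ig_i^21\{|g_i|>K\}>t$ is rare. This average is always at most $S^4$. By (12) and symmetry, $g^2$ is therefore uniformly integrable under $P$. By (13), so is $\hat eg$.

Multiply (21) by a bounded continuous function of $\hat\chi$, use symmetry, and pass to the limit. This gives $\mathbb E[\hat eg\mid\chi]=\delta-\chi$. On the other hand, (20) and Gaussian regression give

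$$\mathbb E[\hat eg\mid\chi]=\chi H,\qquad H:=\mathbb E[\psi(\beta)\beta/q_{11}\mid\chi].$$

Since $\psi$ is nondecreasing, $H\ge0$. By (13), $\mathbb EH\le C$. The claims now follow from $\chi(1+H)=\delta$. ∎

### F. Existence of a Jump

**Lemma 6.** *There are constants $c,C>0$ and an event $\mathcal J\in\mathcal G$ of probability at least $c$ on which $\chi^1\psi^1$ has a jump of size at least $c$ at some point $\beta_*\in[-C,C]$.*

*Proof.* Omit the index $1$. By Fatou's lemma, the bound of Lemma 4 holds for the limit $\Theta$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $\Theta^*(v)\le Cv^4$ for all nonzero integers $v$. Combining this with (13), (18) and Lemma 5, with probability at least $1/2$,

$$c|u|^{4/3}-C\le\Theta(u)\le C(1+u^2)\ \text{ for all }u,\qquad c\le\chi\le\delta,\qquad|u^0|\le C. \tag{22}$$

Fix such $(\Theta,\chi,u^0)$. Since $b$ is an independent Gaussian, it suffices to produce the jump for a set of $b\in[-C,C]$ of Lebesgue measure at least one.

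With $\zeta=u+b$ and $t=\beta+\chi\phi(u^0+b)$, problem (19) is the minimization of

$$\Psi_{b,t}(\zeta):=\Theta(\zeta-b)+H_t(\zeta),\qquad H_t:=\tfrac12\chi\phi^2-t\phi.$$

By (22), a minimizer always exists.

*Step 1: a forbidden interval.* Since $\phi$ is continuous and not affine, some second difference $\phi(\zeta_0+d)+\phi(\zeta_0-d)-2\phi(\zeta_0)$, with $d>0$, is nonzero. We may assume that it is positive. Otherwise, replace $\phi(\zeta)$ by $-\phi(-\zeta)$ and reverse the signs of all the variables.

Let $\zeta_1$ be the largest point with $\phi(\zeta_1)=\phi(\zeta_0)$. By monotonicity, the second difference is positive at $\zeta_1$. It is therefore positive on some interval $[\zeta_1,\zeta_2]$, and $\phi(\zeta_2)>\phi(\zeta_1)$. By (18), the second difference of $\Psi_{b,t}$ on this interval is at most $C-ct$ for $t\ge0$. Hence there is a constant $t_1>0$ such that, for all $t\ge t_1$ and all $b$, no minimizer lies in $[\zeta_1,\zeta_2]$.

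*Step 2: minimizers to the left.* For $\zeta\ge\zeta_1$, monotonicity and the Lipschitz property of $\phi$ give

$$H_{t_1}(\zeta-1)-H_{t_1}(\zeta)=\big(\phi(\zeta)-\phi(\zeta-1)\big)\big(t_1-\tfrac\chi2(\phi(\zeta)+\phi(\zeta-1))\big)\le C.$$

So if $\Psi_{b,t_1}$ has a minimizer in $[\zeta_1,\infty)$, then $\min\Psi_{b-1,t_1}\le\min\Psi_{b,t_1}+C$.

Take any $b_0\in[0,1)$, and suppose that such a minimizer exists for each of $b=b_0,b_0-1,\dots,b_0-n$. Since $H_{t_1}\ge-C$, (22) gives

$$c(n+\zeta_1-1)_+^{4/3}-C\le\min\Psi_{b_0-n,t_1}\le C(1+n).$$

This fails for a large constant $n$. Hence, for a set of $b\in[-n,1]$ of measure at least one, all minimizers of $\Psi_{b,t_1}$ lie below $\zeta_1$.

*Step 3: minimizers to the right.* For these $b$, all $\zeta\le\zeta_1$ and all $t\ge t_1$,

$$\Psi_{b,t}(\zeta)-\Psi_{b,t}(\zeta_2)\ge-C+(t-t_1)\big(\phi(\zeta_2)-\phi(\zeta_1)\big).$$

This is positive at a constant $t=t_2$, so all minimizers of $\Psi_{b,t_2}$ lie above $\zeta_2$.

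The value of $\phi$ at the minimizer is nondecreasing in $t$. By the three steps, it jumps over the interval $(\phi(\zeta_1),\phi(\zeta_2))$ at some $t\in[t_1,t_2]$. Finally, $|t-\beta|\le C$ and $\chi\ge c$. ∎

### G. Comparison of the Two Instances

Let $\varrho=q_{12}/q_{22}$ and $\rho=(q_{11}-q_{12}^2/q_{22})^{1/2}$. Then $\rho$ is the limit of $\|\check r^1-\varrho\check r^2\|/\sqrt N$. By (U) and (7), $\rho\le5C_1\epsilon$.

We claim that $\rho>0$ almost surely. If the limit of $\theta$ is zero, this follows from (7). Otherwise, let $\tilde\eta=\eta\sin\theta-\eta'\cos\theta$. Under $\gamma$, the vector $\eta'$ is independent of $\check r^1$, and $\tilde\eta$ is independent of $\check r^2$. Deviations of order $N$ in $\eta'\cdot\check r^1$ or $\tilde\eta\cdot\check r^2$ are thus rare under $\gamma$, and hence under $P$. It follows that

$$\tilde\eta\cdot(\check r^1-\varrho\check r^2)/N=\chi^1\sin\theta+o_P(1).$$

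Cauchy–Schwarz gives $\sqrt\delta\,\rho\ge\chi^1\sin\theta$, which is positive by Lemma 5.

At finite $N$, let $\hat\varrho$ and $\hat\rho$ be the same quantities formed from $\hat r^1,\hat r^2$. Then

$$N^{-1}\sum_i(a_i\cdot\hat r^1-\hat\varrho\,a_i\cdot\hat r^2)^2=N^{-1}\|A^{\mathsf T}(\hat r^1-\hat\varrho\,\hat r^2)\|^2\le\|A\|^2\hat\rho^2.$$

By symmetry, Lemma 2 and Fatou's lemma, the limit satisfies

$$\mathbb E\big[(Z^1-\varrho Z^2)^2/\rho^2\big]\le C. \tag{23}$$

We now bound the same expectation from below, assuming that $\epsilon$ is below a small constant. Given $(\mathcal G,\beta^2)$, the variable $Z^2$ is fixed by (20), and $\beta^1\sim\mathcal N(\varrho\beta^2,\rho^2)$.

On the event $\mathcal J\cap\{|\varrho\beta^2-\beta_*|\le\rho\}$, the variable $\beta^1$ falls in each of $(\beta_*-\rho,\beta_*)$ and $(\beta_*,\beta_*+\rho)$ with conditional probability at least $1/10$. By (20) and Lemma 6, the values of $Z^1$ on these two intervals differ by at least $c-2\rho\ge c/2$. The conditional variance of $Z^1$ is therefore at least a positive constant on this event.

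Given $\mathcal G$, the variable $\varrho\beta^2$ is centered Gaussian with variance $q_{11}-\rho^2\in[c,C]$. On $\mathcal J$, it lies within $\rho$ of $\beta_*$ with conditional probability at least $c\rho$. Hence

$$\mathbb E\big[(Z^1-\varrho Z^2)^2/\rho^2\big]\ge c\,\mathbb E[1_{\mathcal J}/\rho]\ge c/\epsilon.$$

This contradicts (23) once $\epsilon\le\bar\epsilon$, for a constant $\bar\epsilon$ that depends only on the model. ∎

## Appendix D: Proofs of Theorems 2 and 3 and Corollary 1

### A. Proof of Theorem 2

Part (a) is Theorem 1 applied to $\tilde x=\hat x$.

For (b), let $\hat r=\nabla V(\eta)$, $\hat r_\alpha=\nabla V(\eta_\alpha)$, and

$$\mathcal R:=V(\eta_\alpha)-V(\eta)-(\eta'\cdot\hat r)\sin\alpha.$$

Then $\mathbb E\mathcal R=0$, and (4) gives $\mathcal R\le(1-\cos\alpha)|\eta\cdot\hat r|+\frac12\|\eta_\alpha-\eta\|^2$. Hence $\|\mathcal R\|_{L^1}\le C\alpha^2N$.

Next, write $V(\eta_\alpha)-V(\eta)=\int_0^\alpha\dot\eta_t\cdot\nabla V(\eta_t)\,dt$. The derivative $\dot\eta_t$ is standard Gaussian and independent of $(\omega,\eta_t)$, so $\|\mathcal R\|_{L^4}\le C\alpha\sqrt N$. Hölder's inequality gives

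$$\|\mathcal R\|_{L^2}\le\|\mathcal R\|_{L^1}^{1/3}\|\mathcal R\|_{L^4}^{2/3}\le C(\alpha\sqrt N)^{4/3}.$$

Gaussian integration by parts in $\eta'$ now yields

$$\tfrac12\sin\alpha\;\mathbb E\|\hat r_\alpha-\hat r\|^2=-\mathbb E[\mathcal R\,(\eta'\cdot\hat r)]\le C(\alpha\sqrt N)^{4/3}\sqrt N.$$

Since $\sqrt ND_\alpha\le\|\hat r_\alpha-\hat r\|+\|\eta_\alpha-\eta\|$, part (b) follows.

For (c), we use the standard passage from chaos to multiple valleys [12]. Take $\alpha=N^{-1/2+\nu}$, and draw $2\lceil e^{N^\nu}\rceil$ copies of $\eta_\alpha$ that are independent given $\eta$. Any two of them are at the angle $\alpha'\in[\alpha,3\alpha]$ with $\cos\alpha'=\cos^2\alpha$. By (a) and a union bound, their fitted outputs are pairwise $c\sqrt N$ apart with probability tending to one.

For each copy, write $\eta=\eta_\alpha\cos\alpha+g\sin\alpha$, with $g$ standard Gaussian and independent of $(\omega,\eta_\alpha)$. By (4), the minimizer for that copy has expected gap at most $C\alpha^2N=CN^{2\nu}$ at $\eta$. Apply Markov's inequality to the average gap. With probability tending to one, at least half of the gaps are at most $N^{3\nu}$. ∎

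### B. Proof of Theorem 3

Let $c'$ be the constant of Theorem 1 for the exponent $\nu/2$. Take $\alpha=c''/K$, with $c''$ small. For large $N$, this lies in the permitted range. Outside a rare event, $A$ and $G$ are $C$-Lipschitz, and a $K$-Lipschitz decoder moves by at most $Cc''\sqrt N$ between $y$ and $y_\alpha$.

Let $\mathcal D$ be either event in Theorem 3, with $c$ small. Suppose that $\mathcal D$ occurs at both $y$ and $y_\alpha$, and that the rare event does not occur. Then (3) holds with constant $c'$, for $\hat x$ in the first case and for $\tilde x$ in the second. By (5) and Jensen's inequality, $\mathcal D$ occurs at both observations with probability at least $\mathbb P(\mathcal D)^2$. Therefore

$$\mathbb P(\mathcal D)^2\le\exp(-c'\alpha^{2+\nu/2}N)+e^{-N/C}.$$

The claim follows after decreasing $c$. ∎

### C. Proof of Corollary 1

Take $\nu=1/4$, and let $\epsilon$ be small relative to the constant $c'$ above. Suppose that $\tilde x$ is within $2\epsilon\sqrt N$ of a $K$-Lipschitz decoder with probability tending to one, where $K$ is fixed. Then $\tilde x$ moves by at most $(Cc''+4\epsilon)\sqrt N$ between $y$ and $y_\alpha$, with probability tending to one. The preceding proof applies to $\tilde x$ and $\tilde z=G(\tilde x)$, with an additional $o(1)$ in the last display. Both events of Theorem 3 thus have vanishing probability, for a constant $c$ that does not depend on $K$. This proves (a).

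Under the hypothesis of (b), all iterates with $k\ge k_0$ are within $2\epsilon\sqrt N$ of the decoder that approximates $\tilde x_{k_0}$. Only finitely many iterates remain, so a single $K$ serves for every $k$. The gap is then at least $cN/K^2$ for every $k$, with probability tending to one. ∎

## References

[1] P. Pandit, M. Sahraee, S. Rangan, and A. K. Fletcher, "Asymptotics of MAP inference in deep networks," arXiv:1903.01293, 2019.

[2] P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter, and A. K. Fletcher, "Inference with deep generative priors in high dimensions," arXiv:1911.03409, 2019.

[3] A. K. Fletcher and S. Rangan, "Inference in deep networks in high dimensions," arXiv:1706.06549, 2017.

[4] A. Bora, A. Jalal, E. Price, and A. G. Dimakis, "Compressed sensing using generative models," in *Proc. ICML*, 2017.

[5] P. Hand and V. Voroninski, "Global guarantees for enforcing deep generative priors by empirical risk," arXiv:1705.07576, 2017.

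[6] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala, "Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula," arXiv:2502.20003, 2025.

[7] A. Montanari and B. Saeed, "Topological trivialization in non-convex empirical risk minimization," arXiv:2602.14969, 2026.

[8] K. R. R. Ranasinghe, T. Takahashi, and G. T. F. de Abreu, "On the state evolution of approximate message passing with discontinuous denoisers," arXiv:2610.08256, 2026.

[9] S. X. Liu, T. Adhikari, and P. Pandit, "Precise asymptotics of non-convex M-estimators," arXiv:2611.30798, 2026.

[10] J. R. L. de Almeida and D. J. Thouless, "Stability of the Sherrington–Kirkpatrick solution of a spin glass model," *J. Phys. A*, vol. 11, 1978.

[11] Y. Kabashima, T. Wadayama, and T. Tanaka, "A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization," *J. Stat. Mech.*, 2009.

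[12] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[13] W.-K. Chen, M. Handschy, and G. Lerman, "On the energy landscape of the mixed even $p$-spin model," *Probab. Theory Related Fields*, vol. 171, 2018.

[14] B. Huang and M. Sellke, "Strong low degree hardness for stable local optima in spin glasses," arXiv:2501.06427, 2025.

[15] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond*. World Scientific, 1987.

[16] G. R. Blakley and P. Roy, "A Hölder type inequality for symmetric matrices with nonnegative entries," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.
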